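# Never Undoing a Sharding: The Exact Price of Incremental SPMD Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

PartIR partitions a tensor program by a schedule of tactics, none of which may undo an earlier one. We ask how close a single schedule can stay, after every mesh axis, to the best partitioning for the devices used so far. For a fixed program on up to $P$ devices, we determine the worst-case loss: 1) for communication it grows as $P^{3-2\sqrt2}$; 2) for per-device memory it grows as $P^{1/16}$; and 3) for memory it is bounded if every op has at most three operands, but polynomial for some op with four. Both exponents are sharp. The memory lower bound holds for arbitrary nested partitions, and its proof also gives a projective loop nest with no optimal cache-oblivious execution order.

## 1 Introduction

Large neural networks are distributed by stacking parallelism strategies over the axes of a device mesh. PartIR [1] makes this stacking explicit. A *schedule* applies tactics in order, each tactic refines the tiles left by its predecessors, and the compiler reports cost estimates after every step. Nothing is revised later, and this is what makes the system predictable.

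One would like every intermediate state to be a good partitioning in its own right. There are two reasons. A prefix of the schedule is what runs on a smaller mesh. On the full mesh, the same prefix determines the traffic between groups of devices, such as hosts or racks.

The best partitionings for different device counts need not refine one another, so some loss is unavoidable. We call it the *price of incrementality*. For matrix multiplication, recursive splitting is known to be asymptotically optimal at all scales [8, 10]. For some computation graphs, no execution order suits all memory hierarchies [4]. We know of no previous bound on this price for general tensor programs.

### 1.1 Contributions

- The sharp exponent $3-2\sqrt2\approx0.172$ for the communication of whole programs. The lower bound uses only additions, transposes and reductions (Section 4).
- The sharp exponent $1/16$ for memory, with a lower bound that does not assume rectangular tiles (Section 5.1).
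- The exact number of operands at which the memory price becomes unbounded (Section 5.2).

The appendices contain complete proofs.

## 2 Background

### 2.1 Programs and schedules

An op has a finite set of *indices*. Each dimension of its operands and result is labelled by an index, with no repetition within a tensor. Indices absent from the result are reduced. Each index yields one entry of PartIR's tile-mapping registry: slice the operands that carry it, then tile or sum the result. This covers elementwise ops, transposes, broadcasts, reductions, contractions and fused loop nests.

Inputs come from source ops and outputs go to sink ops, whose indices are the dimensions of the tensor concerned. Every tensor has at least one dimension. A *program* is a dataflow graph of such ops. An *instance* fixes a device count $P=2^k$ and index sizes that are multiples of $P$.

We regard the mesh as $k$ axes of size two. A *strategy* selects one index of every op. A *schedule* assigns a strategy to each axis in turn, and that axis halves each op's current tile along the selected index. This is the deep tiling of [1].

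A *library* is a nonempty set of permitted strategies. Our upper bounds in Theorems 1 and 2 hold for every library. All other results use the full library, so the lower bounds do not exploit any weakness of propagation.

### 2.2 Costs

Each definition–use edge has two *ports*, one at either end. A strategy *tiles* a port if the index selected at that op labels a dimension of the tensor there. Otherwise it *misses* the port. A miss means partial sums at a definition, or replication at a use.

An edge is *local* under a strategy if both ports are tiled on the same dimension. Otherwise the strategy *activates* both ports. In particular, a strategy activates every port that it misses.

Let the tensor at port $p$ have $2^{w_p}$ entries. After $t$ axes, let $\mathrm{miss}_p$ count the axes that miss $p$, and call $p$ *active* if some axis activates it. Define

$$
\mathrm{comm}=\sum_{p\text{ active}}2^{w_p+\mathrm{miss}_p},
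\qquad
\mathrm{mem}=\max_p\,2^{w_p+\mathrm{miss}_p-t}.
$$

The first cost counts the words entering and leaving collectives. On each edge it is within a factor of four of the words that must move. Indeed, an entry with $i$ contributors and $j$ receivers needs between $\max(i,j)-1$ and $i+j$ transfers. If $i=j=1$ on an active edge, at least half of the entries change device.

The second cost is the size of the largest device-local tensor. For a fixed program, it is within a constant factor of peak memory.

### 2.3 An example

The program below contains two conflicts between a tensor and its transpose, of the kind discussed in [1].

```
func @main(%x : [a, b1, b2, c, c']) {
  %y  = add(%x, transpose<c,c'>(%x))
  %w  = reduce<c,c'>(%y)               // [a, b1, b2]
  %v  = add(%w, transpose<b1,b2>(%w))
  %z1 = reduce<a,b1>(%y)               // [b2, c, c']
  %z2 = reduce<a,b2>(%y)               // [b1, c, c']
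  return %v, %z1, %z2
}
```

Choose sizes so that $|z_1|=|z_2|=N$, $|w|=NP^{1/2}$, and $x$ is far too large to move. Each axis must then tile $a$, $b_1$ or $b_2$ in all ops that touch $x$ or $y$. Tiling $a$ doubles the partial sums of both $z_1$ and $z_2$. Tiling $b_i$ doubles only one of them, but forces $w$ to be redistributed. Up to constants, the communication is as follows.

| First $k/3$ axes | On $P^{1/3}$ devices | Best on $P$ devices |
|---|---|---|
| all tile $a$ | $NP^{1/3}$ | $NP^{2/3}$ |
| some axis tiles a $b_i$ | $NP^{1/2}$ | $NP^{1/2}$ |

Every schedule therefore loses a factor of order $P^{1/6}$ at one of the two scales.

## 3 What a schedule costs

Fix one of the two costs. Let $\mathrm{OPT}(t)$ be its minimum over all schedules of $t$ axes drawn from the library. The *price* of an instance is

$$
\min_{\text{schedules }S}\ \max_{1\le t\le k}\ \frac{\mathrm{cost}(\text{first $t$ axes of }S)}{\mathrm{OPT}(t)},
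$$

where $0/0=1$. A schedule may be planned with full knowledge of the instance, so the price measures only the effect of never undoing.

Both costs depend only on how often each strategy has been used. For a library of $q$ strategies, a *plan* is a vector $x\in\mathbb R_{\ge0}^q$, with mass $|x|=\sum_i x_i$. Extend $\mathrm{miss}_p$ linearly to plans. Call $p$ active for $x$ if a strategy in the support of $x$ activates it. The logarithmic costs are

$$
\varphi(x)=\max_{p\text{ active}}\bigl(w_p+\mathrm{miss}_p(x)\bigr),
\qquad
f(x)=\max_p\bigl(w_p+\mathrm{miss}_p(x)-|x|\bigr).
$$

For integer plans, $\mathrm{mem}=2^{f}$, and $\mathrm{comm}$ lies between $2^{\varphi}$ and $2^\varphi$ times the number of ports.

A *path* is a coordinatewise nondecreasing family of plans $x(s)$ with $|x(s)|=s$. Paths can be rounded to schedules at constant loss (Lemma 5).

## 4 Communication

Write $R=3-2\sqrt2$.

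**Theorem 1.**

(a) For every program and library there is a constant $C$ such that every instance has communication price at most $CP^{R}$.

(b) For every $\varepsilon>0$, some program of additions, transposes and reductions has instances with arbitrarily large $P$ and communication price at least $P^{R-\varepsilon}$.

**Proof sketch.** A plan designed for a large mesh cannot be started too early, because a single axis may activate an expensive edge. We start it once the optimal cost is within a factor $P^R$ of that plan's cost, and fill the earlier axes recursively. The misses inherited from earlier phases satisfy a recurrence, which can be controlled when $(1-R)^2\le4R$. The lower bound generalizes Section 2.3 so that each $b_i$ misses about a $2-\sqrt2$ fraction of the outputs $z_j$. See Appendix B.

**Looking ahead matters.** Consider the myopic search that chooses each axis to minimize the communication so far. On the program of Section 2.3, tiling $a$ for the first $t$ axes costs at most $4N2^t$, while any other choice costs at least $NP^{1/2}$. The search therefore tiles $a$ for $k/2-O(1)$ axes. Its final cost is $\Omega(NP^{3/4})$, which is $\Omega(P^{1/4})$ times the optimum.

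## 5 Memory

### 5.1 The sharp exponent

**Theorem 2.**

(a) For every program and library there is a constant $C$ such that every instance has memory price at most $CP^{1/16}$.

(b) Some op with seven operands has instances with arbitrarily large $P$ and memory price at least $P^{1/16}$. This remains true if its iterations may be assigned arbitrarily to $P$ devices, arranged in $\sqrt P$ groups.

In the last statement, the cost of a device or group is the largest number of entries that it touches in one tensor.

**Proof sketch.** Unlike $\varphi$, the function $f$ is convex, so optimal plans can be mixed. Two of them suffice: follow a fraction of a small plan, then all of a larger one. A fixed-point argument selects their masses. For the lower bound, a good assignment to groups must reveal much about one particular index, while a good assignment to devices must reveal little about it. These demands conflict because the device determines the group. See Appendix C.

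The lower bound also applies to sequential execution. Suppose each iteration is executed once and needs its operand entries and its result entry in cache. Entries enter the cache by being loaded from slow memory.

**Corollary 3.** For the op of Theorem 2(b), there are instances indexed by $n$ with the following property. Every order of the iterations incurs $\Omega(\sqrt n)$ times the optimal number of transfers at one of the cache sizes $8n^{14}$ and $8n^{13}$, even if cache replacement is optimal for each size.

### 5.2 Ops with few operands

**Theorem 4.**

(a) If every op has at most three operands, the memory price is bounded by a constant depending only on the program.

(b) Some op with four operands has instances with arbitrarily large $P$ and memory price at least $P^{1/40}$.

The proof is in Appendix D.

**Takeaway.** With unary, binary and ternary ops, incrementality costs only a constant factor in memory, provided each op may be tiled separately. In communication, unary and binary ops already approach the worst possible exponent.

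## 6 Discussion and limitations

**A single target mesh.** If only the final cost matters, nothing is lost, since any partitioning in our model can be written as a schedule. The price arises when several prefixes must be good at once. We treat the two costs separately and do not claim that one schedule meets both upper bounds.

**Constants and algorithms.** The results are asymptotic for a fixed program. Our rounding loses a factor of up to $2^q$, which is large for a large library. The constructions start from optimal fractional plans. These come from a linear program for memory, but we give no efficient way to find them for communication.

**Scope.** We assume that index sizes are multiples of $P$ and that every axis divides the work of every op. Reshapes, padding, redundant computation and latency are not modelled.

## 7 Related work

Schedules, the tile-mapping registry and deep tiling come from PartIR [1]. TOAST [2] and SMART-Sharding [15] search for a good partitioning of a given mesh. They do not require partitionings of different meshes to be nested.

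The closest model is that of SoyBean [16] and Tofu [17], which apply binary cuts recursively. Both papers state that optimizing one cut at a time minimizes their total communication cost. The example in Section 4 shows that no such guarantee holds for the cost defined here.

Seeking one decomposition for all scales is the idea behind cache-oblivious algorithms [10], recursive parallel matrix multiplication [8] and network-oblivious algorithms [5]. Taking a prefix of a schedule corresponds to *folding* in [5]. That paper also gives an impossibility result for broadcast, in a model with latency. Bilardi and Peserico [4] construct computations for which every execution order is polynomially suboptimal on some memory hierarchy. Theorems 1 and 2 go beyond such separations by giving matching exponents for an entire class of programs.

Christ et al. [6] and Dinh and Demmel [9] give optimal tilings of projective loop nests for one cache size. Corollary 3 shows that these optima cannot always be attained simultaneously.

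Building a nested solution from optima at selected budgets is a familiar technique in incremental optimization [3, 7, 14], and our upper bounds follow that pattern. The guarantees there are constant ratios in objective value or budget. Here the quantity to control is an additive gap between logarithmic costs. Our use of entropy follows the standard approach to projection inequalities [11], and Corollary 3 uses the segment argument of Hong and Kung [12].

## 8 Conclusion and Future Work

Never undoing a sharding decision has a polynomial but small worst-case price, with exponent $3-2\sqrt2$ for communication and $1/16$ for memory. It remains to determine the trade-off when one schedule must serve both costs, and the exact memory exponents for ops with four to six operands.

## A From paths to schedules

We write $z^+=\max(z,0)$.

**Lemma 5.** Let $x(1)\le\dots\le x(k)$ be plans with $|x(t)|=t$. There is a schedule whose prefix plans $X(t)$ satisfy $\varphi(X(t))\le\varphi(x(t))+q$ and $f(X(t))\le f(x(t))+q$.

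*Proof.* At step $t$, use a strategy $i$ with $X_i(t-1)<x_i(t)$. One exists because the two masses are $t-1$ and $t$. By induction, $X(t)\le\lceil x(t)\rceil$ coordinatewise. Thus $X(t)$ activates only ports that are active for $x(t)$, and each of its miss counts exceeds that of $x(t)$ by at most $q$. ∎

## B Communication bounds

### B.1 The path

If some strategy activates no port, repeating it gives zero communication. Assume otherwise. Divide all masses and all $w_p$ by $k$, so that the final mass is 1. We will use

$$
(1-R)^2=4R,\qquad (1+R)^2=8R,\qquad \tfrac12<3R<1-2R<4R<1 .
$$

For $0<s\le1$, let $E(s)=\min_{|x|=s}\varphi(x)$. The minimum is attained, say at $y(s)$, because $\varphi$ is lower semicontinuous. Scaling a plan preserves its support, and $0\le\mathrm{miss}_p(x)\le|x|$. Hence $E$ is nondecreasing and 1-Lipschitz. Extend it to $0$ by continuity. Since a missed port is active,

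$$
\mathrm{miss}_p(y(s))\le\min\{s,\ (E(s)-w_p)^+\}. \tag{1}
$$

Set

$$
b_0=\begin{cases}1-2R&\text{if }E(4R)\le E(2R)+R,\\ 4R&\text{otherwise,}\end{cases}
$$

and let $b$ minimize $E(s)-s/2$ on $[b_0,1]$. Thus

$$
E(T)\ge E(b)+(T-b)/2\qquad(b_0\le T\le1). \tag{2}
$$

Define $t_0=b$ and $t_{i+1}=\min\{t\ge0:E(t)\ge E(t_i)-R\}$, stopping at $0$. If $t_{i+1}>0$, then $E(t_{i+1})=E(t_i)-R$ and $t_{i+1}\le t_i-R$. The sequence is therefore finite.

*Phase* 0 is $[t_1,1]$, and phase $i\ge1$ is $[t_{i+1},t_i]$. The path starts at zero and moves with velocity $y(t_i)/t_i$ during phase $i$.

We record three facts:

$$
t_1\le4R;\qquad b<4R\ \Rightarrow\ t_1\le2R;\qquad b_0=4R\ \Rightarrow\ t_1>2R. \tag{3}
$$

The last two follow from the choice of $b_0$ and the monotonicity of $E$. For the first, either $t_1<b_0$, or (2) gives $R\le(b-t_1)/2$ and hence $t_1\le1-2R$.

### B.2 The loss at a port

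Fix a port $p$ and put

$$
m_i=E(t_i)-w_p,\qquad \rho_i=\min\{1,\ m_i^+/t_i\}.
$$

Let $c$ be the continuous function with $c(0)=0$ and slope $\rho_i$ in phase $i$. By (1), $\mathrm{miss}_p(x(T))\le c(T)$. Define the loss

$$
L(T)=w_p+c(T)-E(T).
$$

**Lemma 6.** Suppose $m_i\ge0$, and write $m=m_i-R$.

(i) $L(t_i)\le t_{i+1}(1-\rho_i)$.

(ii) $L(t_i)\le m^+(1-\rho_i)=(\rho_it_i-R)^+(1-\rho_i)$.

(iii) If $\rho_i<1$ and $0<m\le\theta\le t_{i+1}$, then

$$
L(t_i)\le B(\theta):=m+(m-R)^+(1-m/\theta)-\rho_i\theta .
$$

*Proof.* We use downward induction on $i$. If $\rho_i=1$, then $c(t_i)\le t_i\le m_i$, so $L(t_i)\le0$. Otherwise $m_i=\rho_it_i$ and

$$
L(t_i)=c(t_{i+1})-\rho_it_{i+1}.
$$

This gives (i). If $t_{i+1}=0$ or $m\le0$, then $c(t_{i+1})=0$ and we are done. Otherwise $m_{i+1}=m>0$. If $t_{i+1}<m$, then (i) implies (ii), and (iii) is vacuous.

Suppose that $t_{i+1}\ge m$. Part (ii) for $i+1$ gives $L(t_i)\le B(t_{i+1})$. Since $t_i\le1$, we have $\rho_i\ge m+R$. For $\theta\ge m$ it follows that

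$$
B'(\theta)\le\frac{(m-R)^+}{m}-(m+R)\le0,
$$

because $m(m+R)-(m-R)=\bigl(m-\tfrac{1-R}2\bigr)^2$. This proves (iii), and taking $\theta=m$ gives (ii). ∎

**Lemma 7.** If $T$ lies in phase $i$ and $m_i\ge0$, then $L(T)\le R$.

*Proof.* Write $\rho=\rho_i$. Throughout the phase,

$$
L(T)=L(t_i)+\rho(T-t_i)+E(t_i)-E(T). \tag{4}
$$

**Case 1: $i\ge1$.** Here $E(t_i)-E(T)\le\min\{R,t_i-T\}$, so $L(T)\le L(t_i)+(1-\rho)R$. Lemma 6(ii) and $t_i\le4R$ give

$$
L(T)\le(1-\rho)\max\{\rho t_i,R\}\le\max\{t_i/4,R\}\le R.
$$

For the remaining cases, note that

$$
L(b)\le(\rho-R)^+(1-\rho)\le(1-R)^2/4=R.
$$

**Case 2: $i=0$ and $T\ge b$.** By (2) and (4), $L(T)\le L(b)+(\rho-\tfrac12)(T-b)$. We may therefore assume $\rho>\tfrac12$.

If $b<4R$, then $t_1\le2R$ and $1-b\le2R$. Lemma 6(i) gives

$$
L(T)\le2R(1-\rho)+2R(\rho-\tfrac12)=R.
$$

If $b\ge4R$, Lemma 6(ii) gives

$$
L(T)\le\rho(1+R)-b\rho^2-R-\frac{1-b}2
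\le\frac{2R}{b}-R-\frac{1-b}{2}
=R+(1-b)\Bigl(\frac{2R}b-\frac12\Bigr)\le R.
$$

**Case 3: $i=0$ and $T\le b$.** Put $u=b-T$ and $u_0=b-b_0\le2R$. By the definition of $t_1$, inequality (2) and the Lipschitz property,

$$
E(b)-E(T)\le\min\bigl\{R,\ \max\{u/2,\ u-u_0/2\}\bigr\}.
$$

The right side is convex in $u$ up to $u_*=R+u_0/2$, and equals $R$ from there on. Thus (4) gives

$$
L(T)\le\max\{L(b),\ L(b)+R-\rho u_*\}.
$$

It remains to show that $L(b)\le\rho u_*$. By Lemma 6(ii), we may assume $\rho<1$ and $m:=\rho b-R>0$.

First let $b_0=1-2R$, so that $u_*=2R+(b-1)/2$. Lemma 6(ii) and the AM–GM inequality give

$$
L(b)/\rho\le b+R-\rho b-R/\rho\le b+R-(1-R)\sqrt b .
$$

The last expression equals $u_*+\tfrac12(\sqrt b-1)(\sqrt b-1+2R)$. This is at most $u_*$, since $1-2R\le\sqrt b\le1$.

Now let $b_0=4R$, so that $\rho u_*=(m+R)/2-\rho R$. Recall that $\rho\ge m+R$. If $m\ge2R$, then $\rho>\tfrac12$, and Lemma 6(ii) gives

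$$
L(b)-\rho u_*\le(m-R)(\tfrac12-\rho)\le0.
$$

If $m<2R$, then (3) lets us apply Lemma 6(iii) with $\theta=2R$:

$$
L(b)-\rho u_*\le\frac{m-R}2+(m-R)^+\Bigl(1-\frac m{2R}\Bigr)-R\rho .
$$

This is nonpositive when $m\le R$. When $m=zR$ with $1<z<2$, it is at most

$$
\frac R2\bigl[(z-1)(3-z)-2R(z+1)\bigr]=-\frac R2(z-2+R)^2\le0. \qquad∎
$$

### B.3 Proof of Theorem 1

**(a)** Let $T>0$ lie in phase $i$, with $T>t_{i+1}$. A port that is active for $x(T)$ is active for some $y(t_j)$ with $j\ge i$. It therefore has $m_i\ge m_j\ge0$. Lemma 7 gives $\varphi(x(T))\le E(T)+R$. Undo the normalization and apply Lemma 5. The price is at most $2^qP^R$ times the number of ports.

**(b)** Fix integers $0<\ell<r$ and let $\kappa=\ell/r$. Modify the program of Section 2.3 to have indices $b_1,\dots,b_r$. The transpose of $w$ now rotates these indices cyclically. For each $j$ modulo $r$, an output $z_j$ reduces $y$ over $a,b_{j+1},\dots,b_{j+\ell}$.

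Take $k$ divisible by $r(2r-\ell)$. Give each $b_i$ size $P$, give $c$ and $c'$ size $P^{\ell+1}$, and give $a$ size $P^{\ell+2+\kappa}$. With $N=P^{r+\ell+2}$,

$$
|z_j|=N,\qquad |w|=NP^\kappa,\qquad |x|\ge|w|P^4 .
$$

Put $t=\kappa k/(2-\kappa)$. Tiling $a$ wherever it occurs gives $\mathrm{OPT}(t)=O(N2^t)$. Tiling each $b_i$ on $k/r$ axes gives $\mathrm{OPT}(k)=O(NP^\kappa)$.

Consider any schedule. If it activates an edge carrying $x$, the transpose of $x$, or $y$, then its ratio at $k$ is $\Omega(P^4)$. Otherwise each axis tiles a dimension of $x$ that is fixed by the first transpose, namely $a$ or some $b_i$. All reductions of $y$ select that same index. There are two cases.

- One of the first $t$ axes selects a $b_i$. The rotation fixes no $b_i$, so an edge carrying $w$ or its transpose is active. The ratio at $t$ is $\Omega(2^{\kappa k-t})$.
- The first $t$ axes all select $a$. The defining ports of the $z_j$ then have, on average, at least $t+\kappa(k-t)$ misses. The ratio at $k$ is $\Omega(2^{(1-\kappa)t})$.

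Both ratios are $\Omega(P^{\kappa(1-\kappa)/(2-\kappa)})$. The exponent tends to $3-2\sqrt2$ as $\kappa\to2-\sqrt2$. ∎

## C Memory bounds

### C.1 Monotone paths for concave gains

**Lemma 8.** Let $G:\mathbb R^q_{\ge0}\to\mathbb R$ be continuous, concave and coordinatewise nondecreasing, with $G(0)=0$ and $G(x)\le|x|$. Put $g(s)=\max_{|x|=s}G(x)$. There is a path with $G(x(s))\ge g(s)-k/16$ for all $s\in[0,k]$.

*Proof.* Rescale so that $k=16$. The function $g$ is continuous, concave and nondecreasing, with $0\le g(s)\le s$. Let $y(s)$ attain $g(s)$. Unqualified maxima below range over $s\in[0,16]$.

**Choosing two plans.** For $t>0$, let

$$
\Delta(t)=\max_s\bigl(g(s)-s\,g(t)/t\bigr).
$$

The maximum is attained in $[0,t]$. The function $\Delta$ is continuous, nondecreasing and at most $t$. Let $t_*$ be the largest $t\le16$ with $\Delta(t)\le1$. Let $b_*$ be the smallest $b\ge0$ with $g(b)\ge g(16)-1$.

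If $b_*\le t_*$, it suffices to move straight to $y(t_*)$ and then continue arbitrarily. So assume $t_*<b_*$. Then $\Delta(t_*)=1$ and $g(b_*)=g(16)-1$.

For $(t,b)\in[0,t_*]\times[b_*,16]$, put

$$
\gamma=g(b)/b,\qquad \pi=(g(b)-g(t))/b.
$$

Map $(t,b)$ to the set

$$
\operatorname*{argmax}_{s\in[0,t_*]}\bigl(g(s)-\gamma s\bigr)\times\operatorname*{argmax}_{s\in[b_*,16]}\bigl(g(s)-\pi s\bigr).
$$

This correspondence on a compact rectangle has a closed graph and nonempty convex values. By Kakutani's theorem [13], some $(t,b)$ belongs to its own image. Fix such a pair and write

$$
h=g(t),\qquad \tau=t/b,\qquad A=h-\gamma t,\qquad B=\pi t.
$$

Since $\gamma\le g(t_*)/t_*$, we have $A\ge\Delta(t_*)=1$. Hence $t>0$, and $\sigma:=h/t$ lies in $(\gamma,1]$. Also,

$$
\gamma-\pi=\sigma\tau,\qquad A+B=h(1-\tau)\le b\tau(1-\tau)\le4. \tag{5}
$$

**The path.** For $\alpha\in[0,1]$, move linearly through

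$$
0,\qquad \alpha y(t),\qquad \alpha y(t)+(1-\alpha)y(b),\qquad \alpha y(t)+y(b),
$$

and then continue arbitrarily. The gains at these points are at least $0$, $\alpha h$, $\alpha h+(1-\alpha)g(b)$ and $g(b)$. By concavity and monotonicity, the gain at mass $s$ on the four pieces is at least, respectively,

$$
\sigma s,\qquad \gamma s+\alpha A,\qquad g(b)+\pi(s-b)-\alpha B,\qquad g(b).
$$

The first and last bounds are at least $g(s)-1$, because $t\le t_*$ and $b\ge b_*$. For the other two, define

$$
e_1=\max_s\bigl(g(s)-\gamma s\bigr)-A,\qquad
e_2=\max_s\bigl(g(s)-\pi s\bigr)-\bigl(g(b)-\pi b\bigr).
$$

Both are nonnegative. It suffices to find $\alpha$ with

$$
e_1+(1-\alpha)A\le1,\qquad e_2+\alpha B\le1. \tag{6}
$$

**Boundary conditions.** If $e_1>0$, concavity forces $t=t_*$ and $u:=g'(t+)>\gamma$. Some $s_0\in(0,t)$ then has $g(s_0)=\sigma s_0+1$. This implies $(1-\sigma)s_0\ge1$ and $(\sigma-u)(t-s_0)\ge1$. Since $1/s_0+1/(t-s_0)\ge4/t$, we obtain

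$$
ut\le t-4,\qquad h\ge ut+1. \tag{7}
$$

If $e_2>0$, concavity forces $b=b_*$ and $r:=g'(b-)<\pi$. Since $g(16)=g(b)+1$,

$$
r(16-b)\ge1. \tag{8}
$$

These two cases exclude each other. If both held, then

$$
r<\pi\le u(1-t/b)\le(1-4/t)(1-t/b)\le(1-2/\sqrt b)^2 .
$$

With $v=\sqrt b\in(2,4)$, this would give

$$
r(16-b)<(4-v)(v-2)\cdot\frac{(4+v)(v-2)}{v^2}<1,
$$

contradicting (8).

**Case 1: $e_1>0$ and $e_2=0$.** Put $d=(u-\gamma)t>0$. The graph of $g$ lies below the lines $h+u(s-t)$ and $h+\pi s$. Evaluating at their intersection gives

$$
e_1\le\frac{Bd}{d+h\tau}.
$$

By (5), (7) and $t\le16\tau$,

$$
B+d=ut-h\tau\le ut(1-\tau)-\tau\le(16\tau-4)(1-\tau)-\tau\le\frac{105}{64}.
$$

Similarly, $B-h\tau\le ut(1-2\tau)-2\tau$. This is negative for $\tau\ge\frac12$. For $\tau<\frac12$ it is at most $-32\tau^2+22\tau-4$, which is also negative. Hence $e_1\le\min\{B,d\}$.

If $B\le1$, take $\alpha=1$. Otherwise take $\alpha=1/B$. Then

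$$
e_1+(1-\alpha)A\le\frac{105}{64}-B+(4-B)\Bigl(1-\frac1B\Bigr)
=\frac{425}{64}-2B-\frac4B\le\frac{425}{64}-4\sqrt2<1 .
$$

**Case 2: $e_1=0$.** Take $\alpha=A/4$, so that $(1-\alpha)A\le1$. With $\beta=b/16$, equation (5) gives

$$
\alpha B\le(A+B)^2/16\le\beta^2\bigl(4\tau(1-\tau)\bigr)^2. \tag{9}
$$

If $e_2=0$, this proves (6). Otherwise, the graph of $g$ lies below the lines $A+\gamma s$ and $g(b)-r(b-s)$. Put $v=\gamma-r$, so that $\sigma\tau<v<\sigma-r$. Evaluating at the intersection of the two lines and using AM–GM,

$$
e_2\le\frac{A(\pi-r)}{\gamma-r}
=t(\sigma-r-v)\Bigl(1-\frac{\sigma\tau}v\Bigr)
\le t\bigl(\sqrt{\sigma-r}-\sqrt{\sigma\tau}\bigr)^2 .
$$

Since $\sigma-r\le\sigma(1-r)$, the number $\theta=\sqrt{\tau/(1-r)}$ lies in $[\sqrt\tau,1)$. Using also $\sigma t\le b\tau$, we get

$$
e_2\le\beta(1-r)^2\bigl(4\theta(1-\theta)\bigr)^2.
$$

Now $r(1-r)^2\le4/27$, and (8) gives $1/r\le16(1-\beta)$. Since $64/27<2.4$,

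$$
e_2\le2.4\,\beta(1-\beta)\bigl(4\theta(1-\theta)\bigr)^2. \tag{10}
$$

If $\sqrt\tau\ge0.65$, then $4\theta(1-\theta)\le0.91$. Equations (9) and (10) give

$$
e_2+\alpha B\le2\beta(1-\beta)+\beta^2\le1.
$$

If $\sqrt\tau<0.65$, then $(4\tau(1-\tau))^2<0.96$, and they give

$$
e_2+\alpha B\le2.4\beta-1.44\beta^2=1-(1-1.2\beta)^2\le1 .
$$

Thus (6) can always be met. ∎

### C.2 An entropy inequality

Let $n\ge2$ be a power of two and let $P=n^4$. Take indices $a,b_1,\dots,b_4$ of size $n^4$, and indices $c_1,\dots,c_4$ of size $n^{10}$. For $i=1,\dots,4$, define tensors

$$
T_i\bigl[a,(b_j)_{j\ne i}\bigr]\ \text{ of size }n^{16},\qquad U_i[b_i,c_i]\ \text{ of size }n^{14}.
$$

The op applies an opaque scalar function to entries of the first seven tensors and accumulates into $U_4$. Below, $H$ and $I$ denote entropy and mutual information in base $n$, for a uniformly random iteration.

**Lemma 9.** Let $D_1$ and $D_2$ be partitions of the iterations, with $D_2$ refining $D_1$. Suppose each part of $D_j$ touches at most $n^{\phi_j}$ entries of each tensor. Then

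$$
3H(D_1)+H(D_2)\ge120-4(\phi_1+\phi_2).
$$

*Proof.* Identify each tensor with its random tuple of indices, and each partition with the part containing the iteration. Then $I(T_i;D_1)\ge16-\phi_1$ and $I(U_i;D_2)\ge14-\phi_2$.

Han's inequality [11] states that, for four random variables, the entropies of the four triples sum to at least three times the joint entropy. Apply it to $b=(b_1,\dots,b_4)$, conditionally on $a$ and $D_1$. Since the indices are independent,

$$
\sum_iI(T_i;D_1)\le4I(a;D_1)+3I(b;D_1\mid a)\le I(a;D_1)+3H(D_1).
$$

The variables $a,U_1,\dots,U_4$ are also independent, so

$$
\sum_iI(U_i;D_2)\le H(D_2)-I(a;D_2).
$$

Add these two inequalities. Refinement gives $I(a;D_1)\le I(a;D_2)$, and the claim follows. ∎

### C.3 Proofs of Theorem 2 and Corollary 3

**Theorem 2(a).** The function $G(x)=f(0)-f(x)$ satisfies the hypotheses of Lemma 8. Round the resulting path by Lemma 5. The price is at most $2^qP^{1/16}$.

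**Theorem 2(b).** Splitting $a$ into $n^2$ pieces gives $\mathrm{OPT}(k/2)\le n^{14}$. Splitting each $b_i$ into $n$ pieces gives $\mathrm{OPT}(k)\le n^{13}$.

For any assignment to $n^2$ groups and $n^4$ devices, we have $H(D_1)\le2$ and $H(D_2)\le4$. Lemma 9 gives

$$
(\phi_1-14)+(\phi_2-13)\ge\tfrac12 .
$$

One of the two ratios is therefore at least $n^{1/4}=P^{1/16}$. ∎

**Corollary 3.** Executing the two tilings above one tile at a time takes $O(n^{16})$ and $O(n^{17})$ transfers, at cache sizes $8n^{14}$ and $8n^{13}$ respectively. Suppose a single order takes at most $\lambda n^{16}$ and $\lambda n^{17}$ transfers, where $\lambda\ge1$.

For each cache size $M$, cut the execution after every $M$ transfers. Each segment touches at most $2M$ entries. This gives two partitions of the order into $O(\lambda n^2)$ and $O(\lambda n^4)$ intervals.

Let $D_1$ be the first partition, and let $D_2$ be the common refinement of the two. Since the parts are intervals, $D_2$ has $O(\lambda n^4)$ parts. Lemma 9 gives

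$$
10+4\log_n\lambda\ge12-O(1/\log n),
$$

so $\lambda=\Omega(\sqrt n)$. ∎

## D The operand threshold

### D.1 Nested optima for four tensors

Consider one op with at most four tensors, counting its result. Its strategies are its indices. Let $A_i$ be the set of tensors carrying index $i$, so that

$$
f(x)=\max_j\Bigl(w_j-\sum_{i:\,j\in A_i}x_i\Bigr).
$$

Keeping one index for each inclusion-maximal set $A_i$ does not change the optimum. We may therefore assume that the $A_i$ form an antichain. Call a plan *optimal* if it minimizes $f$ among plans of its mass.

**Lemma 10.** If $x$ is optimal and $0\le s<|x|$, there is an optimal $x'\le x$ of mass $s$.

*Proof.* Let $J$ be the set of tensors attaining $f(x)$, and let $\mathcal H=\{A_i\cap J:x_i>0\}$. By linear programming duality, a nonzero plan $x$ is optimal exactly when it has a *certificate*. This is a vector $\lambda\ge0$ supported on $J$, with $\lambda(A_i)\le1$ for all $i$ and with equality whenever $x_i>0$.

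We claim that there are a certificate $\lambda$ and weights $\delta\ge0$ on $\mathcal H$ such that $|\delta|=|\lambda|$ and every $j\in J$ has load $\sum_{A\ni j}\delta_A\le1$.

If the members of $\mathcal H$ share an element $j$, put unit weight on $j$ and on one member. Assume from now on that they share none.

Suppose $|J|\le3$. If $\mathcal H$ has no singleton, it contains all three pairs. Then $\lambda$ must equal $\frac12$ on $J$, and we put $\delta=\frac12$ on the pairs. If instead $\{j\}\in\mathcal H$, then $\lambda_j=1$. Lower the other coordinates of $\lambda$ as far as the equalities permit. There are at most two of them, so their sum becomes the largest number of pairwise disjoint members avoiding $j$. Put unit weights on those members and on $\{j\}$.

Suppose $|J|=4$. A singleton member is disjoint from all other $A_i$, so it splits off and leaves the previous cases. Otherwise, two disjoint members must be complementary pairs. They force $|\lambda|=2$, and we give each unit weight. Up to relabelling, the remaining antichains are these:

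| $\mathcal H$ | $\lambda$ | $\delta$ |
|---|---|---|
| $\{12,13,23\}$, $\{12,13,234\}$ or $\{12,134,234\}$ | $(\frac12,\frac12,\frac12,0)$ | $\frac12$ each |
| $\{12,13,14,234\}$ | $(\frac23,\frac13,\frac13,\frac13)$ | $\frac13,\frac13,\frac13,\frac23$ |
| all four triples | $\frac13$ each | $\frac13$ each |

In the first row, $\lambda$ is a certificate because $12$ is maximal, so no $A_i$ contains $123$. In the other rows, the equalities force $\lambda$. This proves the claim.

Since $|\lambda|=|\delta|=\sum_A\delta_A\lambda(A)$, the load is exactly 1 on the support of $\lambda$. For each $A\in\mathcal H$, subtract $\epsilon\delta_A$ from one positive coordinate of $x$ that represents $A$. The terms of $f$ indexed by $J$ rise by at most $\epsilon$, with equality on the support of $\lambda$. For small $\epsilon$, the vector $\lambda$ is therefore still a certificate.

So every nonzero optimal plan can be decreased slightly while staying optimal. By compactness, among the optimal plans $x'\le x$ of mass at least $s$ there is one of least mass. That mass must be $s$. ∎

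### D.2 Proof of Theorem 4

**(a)** For each op, start from an optimal plan of mass $k$ and apply Lemma 10 repeatedly. This gives nested optimal plans of masses $1,\dots,k$, which we round by Lemma 5. The full library allows the schedules of the separate ops to be combined axis by axis. Since $\mathrm{mem}$ is a maximum over ops, the combined schedule loses only a constant factor.

**(b)** Let $k=4d$ with $d$ even. Take five tensors, numbered 1 to 5. Each of the pairs $12,13,23,34,35$ shares one index of size $2^k$. Give tensors 1 and 2 a private index of size $2^{2k}$ each, and tensors 4 and 5 a private index of size $2^{3k-d}$ each. Then

$$
w_1=w_2=w_3=4k,\qquad w_4=w_5=4k-d .
$$

Using $d/2$ axes on each of $12,13,23$ gives $\mathrm{OPT}(3d/2)\le2^{4k-d}$. Using $2d$ axes on $12$ and $d$ axes on each of $34,35$ gives $\mathrm{OPT}(4d)\le2^{4k-2d}$.

Suppose a schedule has ratio at most $2^L$ at both times. Among its first $3d/2$ axes, let $u$ count those using $13$ or $23$, and let $v$ count those using $34$ or $35$. Each of tensors 1, 2 and 3 must be tiled at least $d-L$ times by then. Summing these requirements gives $3d-v\ge3(d-L)$, so $v\le3L$. Tensor 3 alone requires $u+v\ge d-L$. Hence $u\ge d-4L$.

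Let $h_j$ count the axes of the whole schedule that tile tensor $j$. The ratio at time $4d$ requires

$$
h_1+h_2+2h_4+2h_5\ge8d-6L .
$$

Each axis contributes at most 2 to the left side, and an axis using $13$ or $23$ contributes only 1. Hence $u\le6L$. The two bounds on $u$ give $L\ge d/10=k/40$. ∎
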